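# Recovering a Joint Density Matrix from Its Conditional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conventional conditional probability table says nothing about the distribution of the variable that is conditioned on. Warmuth and Kuzmin conjectured that density matrices behave differently: outside a degenerate case the conditional density matrix should determine the joint, and an EM-like iteration should find it. We settle both conjectures, after correcting the description of the degenerate case. They are part of a Perron–Frobenius theorem: every irreducible positive semidefinite matrix on a product space is, up to a unique scalar, the conditional of exactly one joint.

Our main result determines how stable this inversion is. We measure the irreducibility of a joint by the least ratio $g$ of skew information to variance among random variables on the conditioning space. The joint is a Lipschitz function of the logarithm of its conditional, with constant $\exp(O(1/\sqrt g))$, whatever the dimensions and eigenvalues. This order is optimal. The same theorem is a sharp dimension-free rigidity statement for the data processing inequality of an arbitrary quantum channel.

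## 1 Introduction

A conventional joint distribution $P(A,B)$ is built from two independent ingredients, the conditional table $P(A|B)$ and the marginal $P(B)$. The table obeys one normalization constraint per column, and any marginal can be attached to it.

The probability calculus of Warmuth and Kuzmin [WK10] replaces distributions by density matrices, and products by the operation $M\odot N=\exp(\log M+\log N)$. Let $\sigma$ be a joint density matrix on $\mathbb A\otimes\mathbb B$ with marginal $\sigma_B$. Its conditional is the matrix introduced by Cerf and Adami [CA99],
$$\sigma_{A|B}=\sigma\odot(I\otimes\sigma_B)^{-1}.$$
In [WK10] these matrices are written $D(\mathbb A,\mathbb B)$, $D(\mathbb B)$ and $D(\mathbb A|\mathbb B)$. Sections 7 and 11 of that paper make two conjectures. The first is that $\sigma_{A|B}$ determines $\sigma$ unless $\sigma$ is *decoupled*, that is, has a product eigensystem. The second is that the marginal is then the limit of
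$$W_{t+1}=\frac{\operatorname{tr}_A\big(C\odot(I\otimes W_t)\big)}{\operatorname{tr}\big(C\odot(I\otimes W_t)\big)},\qquad C=\sigma_{A|B},\quad W_0=I/n_B.\tag{1.1}$$
The iteration is still described as lacking a correctness guarantee in [VSKB25].

The right hypothesis turns out to be irreducibility. We call a matrix on $\mathbb A\otimes\mathbb B$ *irreducible* if it commutes with $I\otimes Q$ for no projection $Q\ne0,I$. Conventional joints are always reducible, whereas almost every joint density matrix is irreducible. We show that a joint is determined by its conditional exactly when it is irreducible. Moreover, *every* irreducible positive semidefinite matrix becomes a conditional after rescaling. So the $n_B$ normalization constraints shrink to one, and the freedom to choose a marginal disappears. The marginal is a Perron eigenvector, and (1.1) is the power method for it.

Exact uniqueness is of little use if very different joints can have almost the same conditional. To decide when this happens, define the *irreducibility* of $\sigma$ as
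$$g(\sigma)=\min_Y\ \frac{\tfrac12\,\big\|[\sigma^{1/2},\,I\otimes Y]\big\|^2}{\operatorname{tr}(\sigma_BY^2)-\operatorname{tr}(\sigma_BY)^2}.\tag{1.2}$$
Here $Y$ ranges over the non-scalar hermitian matrices on $\mathbb B$, and the norm is the Frobenius norm. The numerator is the skew information of Wigner and Yanase [WY63]. We have $0\le g\le1$, and $g=0$ iff $\sigma$ is reducible. Our main theorem implies that for strictly positive joints
$$\|\rho-\sigma\|_1\le 4\,e^{c/\sqrt{g(\sigma)}}\ \big\|\log\rho_{A|B}-\log\sigma_{A|B}\big\|_\infty,\tag{1.3}$$
where $c$ is an absolute constant. No dimension and no smallest eigenvalue enters. Conventional Cheeger inequalities would suggest a power of $1/g$, but the exponential and the square root in (1.3) are both sharp, even when $\mathbb A$ is a single conventional bit.

Our work is closest to the study of equality in the data processing inequality. Two strictly positive joints have the same conditional iff the partial trace preserves their relative entropy [Pet86, Rus02]. The structure of such pairs is known [KI02, HJPW04], and the uniqueness part of our Perron–Frobenius theorem could be derived from it. We give a direct proof that also yields existence. Our convergence proof for (1.1) follows the usual pattern for Blahut–Arimoto algorithms [CT84, HSF23].

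Near equality in data processing gives approximate recoverability [FR15, JRSWW18]. It has also been related to the Petz recovery map and to spectral quantities, with constants that depend on eigenvalues [CV20, GR22]. Recently Gao and Wang [GW26] compared entropy loss with a square-root energy by a universal constant, and Yang [Yan26] gave exact formulas for the loss. Our Lemma 5 is an inequality of this kind, and we claim no novelty for it. Such results reduce stability to a spectral gap $\gamma$, and leave the question of which joints have a large gap. Cheeger inequalities are known for unital channels [Has07] and have been studied for KMS-symmetric semigroups [WW26]. Our main technical contribution is the sharp bound $\gamma\ge\exp(-O(1/\sqrt g))$. We know of no earlier lower bound on $\gamma$ in terms of $g$ alone.

Section 2 fixes notation and Section 3 proves the Perron–Frobenius theorem. Section 4 states the stability theorem and reduces it to the gap bound, which is proved in Section 5. Section 6 gives the matching example, and Section 7 treats the iteration.

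## 2 Facts on Matrices and Relative Entropy

All spaces are finite dimensional. Section 3 and the convergence statement of Section 7 hold over the real and the complex numbers alike, with real projections in the real case. Elsewhere the scalars are complex.

A matrix $X$ on $\mathbb B$ is identified with $I\otimes X$, and $\tau_B=\operatorname{tr}_A\tau$. We write $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$ and $|X|=(X^*X)^{1/2}$. The Frobenius, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. A *joint* is a density matrix on $\mathbb A\otimes\mathbb B$ whose marginal on $\mathbb B$ is invertible. The joint itself may be singular.

As in [WK10], $\log^+$ takes logarithms of the nonzero eigenvalues only. If $C\succeq0$ has range projection $P$ and $W\succ0$, then
$$C\odot W=P\exp\big(\log^+C+P(\log W)P\big)P .$$
This matrix has the same range as $C$, and
$$\sigma_{A|B}=C\iff\sigma=C\odot\sigma_B.\tag{2.1}$$

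For a density matrix $\tau$ whose range lies in that of $M\succeq0$, put $\Delta(\tau,M)=\operatorname{tr}\tau(\log^+\tau-\log^+M)$. Put $S(\tau)=-\operatorname{tr}\tau\log^+\tau$ and $d(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|$. We use the following standard facts.

- **RE1.** $\Delta(\tau,M)\ge-\log\operatorname{tr}M$, with equality iff $\tau=M/\operatorname{tr}M$.
- **RE2.** $\Delta$ is jointly convex and does not increase under partial traces or measurements. The function $S(\tau)-S(\tau_B)$ is concave (see [Rus02]).
- **RE3.** $\operatorname{tr}e^H\ge\sum_i e^{v_i^*Hv_i}$ for hermitian $H$ and orthonormal vectors $v_i$.
- **RE4.** $\|\rho-\sigma\|_1\le2\,d(\rho,\sigma)$.

For a joint $\sigma$ and a density matrix $\rho$ with range in that of $\sigma$, the *conditional relative entropy* is
$$\Delta_{A|B}(\rho,\sigma)=\Delta(\rho,\sigma)-\Delta(\rho_B,\sigma_B)\ge0 .$$
If $\rho$ is also a joint, then
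$$\Delta_{A|B}(\rho,\sigma)=\operatorname{tr}\rho\,\big(\log^+\rho_{A|B}-\log^+\sigma_{A|B}\big).\tag{2.2}$$

## 3 A Perron–Frobenius Theorem for Conditionals

Fix a nonzero $C\succeq0$ on $\mathbb A\otimes\mathbb B$ with range projection $P$. On the compact set of density matrices $\tau$ with range in that of $C$, define
$$f(\tau)=\operatorname{tr}(\tau\log^+C)+S(\tau)-S(\tau_B),\qquad\lambda(C)=\exp\big(\max f\big).$$
We set $\lambda(0)=0$. Expanding the logarithms gives, for all $W\succ0$ on $\mathbb B$,
$$\Delta(\tau,C\odot W)=\Delta(\tau_B,W)-f(\tau).\tag{3.1}$$
Choosing $\tau$ proportional to $C\odot W$ and using RE1, we obtain
$$\operatorname{tr}(C\odot W)\le\lambda(C)\operatorname{tr}W.\tag{3.2}$$

**Lemma 1.** *A joint $\sigma$ has conditional $C/\mu$ iff $\mu=\lambda(C)$ and $\sigma$ maximizes $f$.*

*Proof.* Suppose $C\odot\sigma_B=\mu\sigma$. Then (3.1) with $W=\sigma_B$ reads
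$$f(\tau)=\log\mu-\Delta_{A|B}(\tau,\sigma).\tag{3.3}$$
So the maximum is $\log\mu$, attained at $\sigma$. Conversely, let $\sigma$ be a maximizer and $M=(C\odot\sigma_B)/\lambda(C)$. Then $\Delta(\sigma,M)=0$ by (3.1), and $\operatorname{tr}M\le1$ by (3.2). RE1 gives $M=\sigma$. ∎

The maximum of $f$ might be attained at a singular marginal. The next lemma shows that this forces $C$ to split.

**Lemma 2.** *Let $\tau$ maximize $f$, and let $Q$ be the range projection of $\tau_B$. Then $Q$ commutes with $C$. On $\mathbb A\otimes Q\mathbb B$, the matrix $\tau$ is a joint with conditional $QC/\lambda(C)$.*

*Proof.* Scale $C$ so that $\lambda(C)=1$. On the range of $C$ consider
$$H=\log^+C+P(\log^+\tau_B)P,\qquad R=P(I-Q)P .$$
Inequality (3.2) with $W=\tau_B+e^{-N}(I-Q)$ gives
$$\operatorname{tr}e^{H-NR}\le1+n_Be^{-N}\quad\text{for all }N>0.\tag{3.4}$$
The range of $\tau$ lies in $\ker R$. Let $v_i$ be an orthonormal eigenbasis of the compression of $H$ to $\ker R$, with eigenvalues $h_i$. By RE1,
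$$\log\textstyle\sum_ie^{h_i}\ge\operatorname{tr}(\tau H)+S(\tau)=f(\tau)=0 .$$

Suppose $R$ has a unit eigenvector $v$ with eigenvalue $r\in(0,1)$. Apply RE3 to the $v_i$ together with $v$. The left side of (3.4) is then at least $1+e^{v^*Hv-Nr}$, which is impossible for large $N$. Hence $R$ is a projection. Since $R-R^2=PQ(I-P)QP$, the projections $P$ and $Q$ commute.

Next suppose that $H$ does not preserve $\ker R$. Then $b=v^*Hv_i>0$ for some $i$ and some unit vector $v$ in the range of $R$. Replace $v_i$ by $u=\cos(b/N)\,v_i+\sin(b/N)\,v$. We have
$$u^*(H-NR)u=h_i+b^2/N+O(N^{-2}),$$
so RE3 again contradicts (3.4). Thus $H$ commutes with $Q$, and therefore so does $C$. The last claim is Lemma 1 for the block $QC$. ∎

**Theorem 3.** *Let $C\succeq0$ be nonzero.*

- **PF1.** *If $C$ is irreducible, then $C/\lambda(C)$ is the conditional of exactly one joint $\sigma$, and no other multiple of $C$ is a conditional. The only solution of $\operatorname{tr}_A(C\odot W)=\mu W$ with a density matrix $W\succ0$ is $W=\sigma_B$, $\mu=\lambda(C)$.*
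- **PF2.** *Write the identity of $\mathbb B$ as a sum of minimal projections $Q_j$ commuting with $C$. Then $C$ is a conditional iff $\lambda(Q_jC)=1$ for all $j$.*
- **PF3.** *If $C$ is a conditional, it has a joint $\bar\sigma$ that commutes with every hermitian $X$ on $\mathbb B$ commuting with $C$. The joints with conditional $C$ are exactly the matrices $X\bar\sigma$ of trace one, where $X\succ0$ is of this kind.*
- **PF4.** *A joint is determined by its conditional iff it is irreducible, and this holds iff the conditional is irreducible.*

*Proof.* Property PF3. Average a joint with conditional $C$ over conjugation by the compact group of unitaries on $\mathbb B$ that commute with $C$. Call the result $\bar\sigma$. Since $f$ is concave and invariant under this group, Lemma 1 shows that $\bar\sigma$ has conditional $C$. It commutes with each reflection $2Q-I$ in the group, hence with each $X$ as stated. Multiplying $\bar\sigma$ by such an $X\succ0$ adds $\log X$ to the logarithms of both the joint and the marginal. This leaves the conditional unchanged.

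For the converse we show, by induction on the rank, that every maximizer $\tau$ of $f$ equals $X\bar\sigma$ for some $X\succeq0$ commuting with $C$. Take $Q$ as in Lemma 2 and put $\bar\tau=Q\bar\sigma/\operatorname{tr}(Q\bar\sigma)$. Both $\tau$ and $\bar\tau$ are joints on $\mathbb A\otimes Q\mathbb B$ with conditional $QC$. So they have the same range, and $f$ vanishes at both.

If $\tau=\bar\tau$ we are done. Otherwise let $\tau_s=\bar\tau+s(\tau-\bar\tau)$, and let $s_*>1$ be the largest $s$ with $\tau_s\succeq0$. On $(0,s_*)$ the ranges of $\tau_s$ and of its marginal are constant, so $f(\tau_s)$ is real analytic there. By concavity it equals the maximum value $0$ on $[0,1]$. Hence $\tau_{s_*}$ is a maximizer, and its rank is smaller. As $\tau$ is a mixture of $\bar\tau$ and $\tau_{s_*}$, the induction is complete. If $\tau_B=X\bar\sigma_B$ is invertible, then $X\succ0$.

Property PF1. Lemma 2 gives existence, Lemma 1 identifies the scalar, and PF3 gives uniqueness. If $W$ solves the eigenvalue equation, then $(C\odot W)/\mu$ is a joint with marginal $W$ and conditional $C/\mu$.

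Property PF2. If $C$ is a conditional, then $Q_jC$ is the conditional of the normalized block $Q_j\bar\sigma$, so $\lambda(Q_jC)=1$. Conversely, each block is irreducible on its own subspace. Take a direct sum, with positive weights, of the joints given by PF1.

Property PF4. By PF3 the joint $\sigma$ is unique iff $C$ is irreducible. A projection commuting with $\sigma$ commutes with $\sigma_B$ and hence with $C$. Conversely, let $C$ be reducible and write $\sigma=X\bar\sigma$. If $X$ is not scalar, its spectral projections commute with $\sigma$. If $X$ is scalar, every projection commuting with $C$ does. ∎

The first conjecture of [WK10] does need this correction. Let $\psi=\sqrt p\,e_1\otimes e_1+\sqrt{1-p}\,e_2\otimes e_2$ with $0<p<\frac12$, and let $\phi=e_1\otimes e_3$. For all $0<q<1$ the joint $q\psi\psi^*+(1-q)\phi\phi^*$ has the same conditional
$$p^{-p}(1-p)^{-(1-p)}\,\psi\psi^*+\phi\phi^* .$$
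Its trace is less than $n_B=3$, whereas a decoupled joint gives trace $n_B$. Such exceptions are rare. For $n_A\ge2$ the reducible hermitian matrices form an algebraic set, which is proper by the example of Section 6.

Theorem 3 has a Bayesian reading. If $\sigma$ is block diagonal with respect to a basis of $\mathbb A$, the blocks of its conditional are the data likelihood matrices $D(a|\mathbb B)$. An irreducible family of likelihood matrices is therefore compatible with only one prior.

## 4 Stability of the Joint

From now on $n_B\ge2$. We measure how firmly the conditional determines a joint $\sigma$ by
$$\kappa(\sigma)=\inf_{\rho\ne\sigma}\frac{\Delta_{A|B}(\rho,\sigma)}{d(\rho,\sigma)^2},$$
where $\rho$ ranges over the density matrices with range in that of $\sigma$.

**Theorem 4.** *There is an absolute constant $c$ such that every joint $\sigma$, with $g=g(\sigma)$, satisfies*
$$e^{-c/\sqrt g}\ \le\ \kappa(\sigma)\ \le\ \frac{2g}{1-g}.$$

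So a family of joints, of whatever dimensions, is uniformly stable iff it is uniformly irreducible.

Since singular joints are allowed, the theorem covers every quantum channel $\Phi$. Write $\Phi(\cdot)=\operatorname{tr}_A(U\cdot U^*)$ with an isometry $U$. If $\Phi(\omega)$ is invertible, then $\sigma=U\omega U^*$ is a joint, and $\Delta_{A|B}(U\tau U^*,\sigma)$ is the loss $\Delta(\tau,\omega)-\Delta(\Phi(\tau),\Phi(\omega))$.

The lower bound passes through a spectral gap. Put $\Omega=\sigma_B^{1/2}$, and for matrices $\xi$ on $\mathbb B$ define
$$\mathcal V\xi=\sigma^{1/4}\,\Omega^{-1/2}\xi\,\Omega^{-1/2}\,\sigma^{1/4},\qquad\mathcal E(\xi)=\|\xi\|^2-\|\mathcal V\xi\|^2 .$$
The map $\mathcal V$ is the Hilbert space form of the Petz recovery map. It satisfies $\mathcal V\Omega=\sigma^{1/2}$ and $\mathcal V^*\sigma^{1/2}=\Omega$, and it is a contraction (Lemma 8). Its *gap* is
$$\gamma=\min\{\mathcal E(\xi):\ \|\xi\|=1,\ \xi\perp\Omega\}.$$

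The next lemma is proved by complex interpolation, as in [JRSWW18]. See [GW26, Yan26] for closely related statements.

**Lemma 5.** $\ \Delta_{A|B}(\rho,\sigma)\ \ge\ 1-\langle\rho^{1/2},\mathcal V\rho_B^{1/2}\rangle\ \ge\ \frac\gamma4\,d(\rho,\sigma)^2$.

*Proof.* First let $\rho,\sigma\succ0$. Put $M(z)=\sigma^z\sigma_B^{-z}\rho_B^z$ and
$$F(z)=\operatorname{tr}\big(\rho^{1-2z}M(z)M(\bar z)^*\big).$$
This entire function is bounded on the strip $0\le\operatorname{Re}z\le\frac12$. On the left edge $M(z)$ is unitary. On the right edge $\rho^{1-2z}$ is unitary and $\|M(z)\|=1$. Hence $|F|\le1$ on both edges, and so on the strip. Also
$$F(0)=1,\qquad F'(0)=-2\Delta_{A|B}(\rho,\sigma),\qquad F(\tfrac14)=\langle\rho^{1/2},\mathcal V\rho_B^{1/2}\rangle .$$
Harnack's inequality for $u=1-\operatorname{Re}F\ge0$ on the disc $|z-\frac14|<\frac14$ gives $u(x)\ge\frac{x}{1/2-x}\,u(\frac14)$ for $0<x<\frac14$. Dividing by $x$ and letting $x\to0$ proves the first inequality.

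In the singular case, mix both $\rho$ and $\sigma$ with weight $\varepsilon$ of the uniform density matrix. By joint convexity this does not increase $\Delta(\rho,\sigma)$, and all other terms converge as $\varepsilon\to0$.

For the second inequality let $b=\langle\sigma^{1/2},\rho^{1/2}\rangle\in[0,1]$, so that $d(\rho,\sigma)^2=2(1-b)$. Then
$$\langle\rho^{1/2},\mathcal V\rho_B^{1/2}\rangle\le\|\mathcal V^*\rho^{1/2}\|\le\sqrt{b^2+(1-\gamma)(1-b^2)}\le1-\tfrac\gamma2(1-b).\tag{4.1}$$
∎

**Theorem 6.** *There is an absolute constant $c$ such that $\ 4e^{-c/\sqrt g}\le\gamma\le g$ for every joint.*

This is proved in Section 5. Note that $\gamma$ is unchanged by tensor powers, because $\mathcal V$ factorizes. So there are joints of unbounded dimension with $g$ bounded away from zero.

*Proof of Theorem 4.* The lower bound combines Lemma 5 and Theorem 6. For the upper bound assume $g<1$. Normalize a minimizer in (1.2) so that
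$$\operatorname{tr}(\sigma Y)=0,\qquad\operatorname{tr}(\sigma Y^2)=1,\qquad\operatorname{tr}(\sigma^{1/2}Y\sigma^{1/2}Y)=1-g.\tag{4.2}$$
Let $\rho=\sigma+\varepsilon\,\sigma^{1/2}Y\sigma^{1/2}$, and let $p_i$ be the nonzero eigenvalues of $\sigma$. In the following we omit terms of order $\varepsilon^3$. The logarithmic mean $L$ is at least the geometric mean, so
$$\Delta(\rho,\sigma)=\frac{\varepsilon^2}2\sum_{i,j}\frac{p_ip_j|Y_{ij}|^2}{L(p_i,p_j)}\le\frac{\varepsilon^2}2(1-g).$$
Measure the spectral projections $Q_j$ of $Y$. The outcome probabilities are $q_j>0$ under $\sigma$ and $q_j+\varepsilon\delta_j$ under $\rho$. By (4.2) and Cauchy–Schwarz, $\sum_j\delta_j^2/q_j\ge(1-g)^2$. Therefore
$$\Delta(\rho_B,\sigma_B)\ge\tfrac{\varepsilon^2}2(1-g)^2,\qquad d(\rho,\sigma)^2\ge\sum_j\big(\|\rho^{1/2}Q_j\|-\|\sigma^{1/2}Q_j\|\big)^2\ge\tfrac{\varepsilon^2}4(1-g)^2 .$$
Letting $\varepsilon\to0$ gives $\kappa\le2g/(1-g)$. ∎

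We draw three consequences. The first is (1.3). The second says that near equality in data processing always comes with an approximate block structure. The third says that for an irreducible joint, conditional independence forces independence.

**Corollary 7.** *Let $\sigma$ be a joint and $g=g(\sigma)$.*

- **ST1.** *If $g>0$ and $\rho$ is a joint with the same range as $\sigma$, then*
$$\|\rho-\sigma\|_1\le4e^{c/\sqrt g}\,\|\log^+\rho_{A|B}-\log^+\sigma_{A|B}\|_\infty .$$
- **ST2.** *Suppose $\Delta_{A|B}(\rho,\sigma)\le\varepsilon\,d(\rho,\sigma)^2$ for some $\rho\ne\sigma$ and $0<\varepsilon<1$. Then there is a projection $Q$ on $\mathbb B$ with $0<\operatorname{tr}(\sigma Q)\le\frac12$ and*
$$\|[\sigma^{1/2},Q]\|^2\le\frac{3c}{\log(1/\varepsilon)}\,\operatorname{tr}(\sigma Q).$$
- **ST3.** *If $g>0$ and $\rho$ is a density matrix on $\mathbb A\otimes\mathbb B\otimes\mathbb T$ with $\rho_{AB}=\sigma$, then*
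$$\|\rho-\sigma\otimes\rho_T\|_1^2\le16\,e^{c/\sqrt g}\,I(A:T\,|\,B),$$
*where $I(A:T|B)=\Delta_{A|BT}(\rho,\sigma\otimes\rho_T)$ is the conditional mutual information.*

*Proof.* Property ST1. By RE4, Theorem 4 and (2.2),
$$\tfrac14e^{-c/\sqrt g}\|\rho-\sigma\|_1^2\le\Delta_{A|B}(\rho,\sigma)+\Delta_{A|B}(\sigma,\rho)=\operatorname{tr}(\rho-\sigma)(\log^+\rho_{A|B}-\log^+\sigma_{A|B}).$$
Now use Hölder's inequality.

Property ST2. Theorem 4 gives $\sqrt g\le c/\log(1/\varepsilon)$. Let $Y=\sum_iy_iQ_i$ be the spectral decomposition of a minimizer in (1.2). The weights $w_{ij}=\operatorname{tr}(\sigma^{1/2}Q_i\sigma^{1/2}Q_j)$ define a reversible Markov chain with stationary distribution $q_i=\operatorname{tr}(\sigma Q_i)$. The Rayleigh quotient of $y$ for this chain is $g$. Cheeger's inequality [SJ89] gives a nonempty index set $\mathcal I$ with $q(\mathcal I)\le\frac12$ and $w(\mathcal I,\mathcal I^c)\le\sqrt{2g}\,q(\mathcal I)$. For $Q=\sum_{i\in\mathcal I}Q_i$ we have $\|[\sigma^{1/2},Q]\|^2=2w(\mathcal I,\mathcal I^c)$.

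Property ST3. Restrict $\mathbb T$ to the range of $\rho_T$. Apply the first inequality of Lemma 5 to the joint $\sigma\otimes\rho_T$, whose map is $\mathcal V\otimes\mathrm{id}$. The orthogonal projection of $\rho^{1/2}$ onto the matrices $\sigma^{1/2}\otimes Z$ has the form $b\,\sigma^{1/2}\otimes\tau^{1/2}$, with $b\in[0,1]$ and a density matrix $\tau$. With this $b$, (4.1) holds again, so $I(A:T|B)\ge\frac\gamma4d(\rho,\sigma\otimes\tau)^2$. Finally,
$$\|\rho-\sigma\otimes\rho_T\|_1\le2\|\rho-\sigma\otimes\tau\|_1\le4\,d(\rho,\sigma\otimes\tau).$$
∎

## 5 Bounding the Gap by the Irreducibility

The upper bound in Theorem 6 is immediate. With $Y$ as in (4.2), the matrix $\xi=\Omega^{1/2}Y\Omega^{1/2}$ is orthogonal to $\Omega$, has norm at most one, and satisfies $\|\mathcal V\xi\|^2=1-g$.

The difficulty in the lower bound is that a matrix with small $\mathcal E$ may be far from commuting with $\Omega$. We track this with three commuting self-adjoint operators on the space of matrices on $\mathbb B$:
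$$\mathcal D\xi=\Omega\,\xi\,\Omega^{-1},\qquad\nu=\log\mathcal D,\qquad\Theta=\frac{\mathcal D-1}{\mathcal D+1}=\tanh\frac\nu2 .$$
If $\Omega$ has eigenvalues $s_i$, then in its eigenbasis $\Theta$ multiplies the entry $\xi_{ij}$ by $(s_i-s_j)/(s_i+s_j)$. In particular $\Theta\Omega=0$, and for $\xi=\frac12(\Omega X+X\Omega)$,
$$\Theta\xi=\tfrac12[\Omega,X],\qquad\sqrt{1-\Theta^2}\ \xi=\Omega^{1/2}X\,\Omega^{1/2}.\tag{5.1}$$

We will show that no approximate eigenvector of $\Theta$ orthogonal to $\Omega$ has very small $\mathcal E$. If $\gamma$ were too small, the Lanczos process would produce such a vector.

### 5.1 Two Inequalities for the Form $\mathcal E$

Write $\operatorname{Var}(\xi)=\|\xi\|^2-|\langle\Omega,\xi\rangle|^2$.

**Lemma 8.** *For all $\xi$ and all real $t$,*
$$0\le\mathcal E(\Theta\xi)\le\mathcal E(\xi),\qquad\mathcal E(\mathcal D^{it}\xi)\le e^{\pi|t|}\,\mathcal E(\xi),\tag{5.2}$$
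$$g\operatorname{Var}(\xi)\le2\|\Theta\xi\|^2+2\,\mathcal E(\xi).\tag{5.3}$$

*Proof.* Let $\mathsf E=1-\mathcal V^*\mathcal V$ and $\eta=\Omega^{1/2}\xi\,\Omega^{-1/2}$. Then
$$\langle\xi,\mathcal D\xi\rangle=\|\eta\|^2,\qquad\langle\mathcal V\xi,\mathcal V\mathcal D\xi\rangle=\langle\sigma^{1/2}\Omega^{-1}\eta,\ \eta\,\Omega^{-1}\sigma^{1/2}\rangle .$$
Both matrices in the last inner product have norm $\|\eta\|$, because $\operatorname{tr}_A\sigma=\Omega^2$. Hence $\operatorname{Re}\langle\xi,\mathsf E\mathcal D\xi\rangle\ge0$ for all $\xi$. Testing this on eigenvectors of $\mathsf E$ shows $\mathsf E\succeq0$. It also gives $\mathcal E((\mathcal D-1)\xi)\le\mathcal E((\mathcal D+1)\xi)$, so $\Theta$ is a contraction for the Hilbert seminorm $\sqrt{\mathcal E}$.

The spectrum of $\Theta$ lies in $(-1,1)$. By von Neumann's inequality, every bounded analytic function $\varphi$ on the unit disc satisfies
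$$\mathcal E(\varphi(\Theta)\xi)\le\sup|\varphi|^2\ \mathcal E(\xi).$$
The choice $\varphi(z)=\big(\frac{1+z}{1-z}\big)^{it}$ completes (5.2). The choice $\varphi(z)=\sqrt{1-z^2}$ gives $\mathcal E(\sqrt{1-\Theta^2}\,\xi)\le2\mathcal E(\xi)$.

In (5.3) we may assume $\xi\perp\Omega$, since $\Theta\Omega=\mathsf E\Omega=0$. Write $\xi=\frac12(\Omega X+X\Omega)$, so that $\operatorname{tr}(\sigma X)=0$. Put
$$v=\tfrac12\big(\|\Omega X\|^2+\|X\Omega\|^2\big)=\|\xi\|^2+\|\Theta\xi\|^2 .$$
Apply (1.2) to the hermitian real and imaginary parts of $X$ and add. With (5.1) this gives
$$gv\le\tfrac12\|[\sigma^{1/2},X]\|^2=v-\|\sigma^{1/4}X\sigma^{1/4}\|^2=2\|\Theta\xi\|^2+\mathcal E\big(\sqrt{1-\Theta^2}\,\xi\big).$$
∎

Inequality (5.3) only controls the spectrum of $\Theta$ near zero. To reach the rest of the spectrum we replace a matrix by its modulus, a familiar device for approximate eigenoperators in von Neumann algebras (see e.g. [CS78]). From now on $g>0$. For real $\omega$ put $\Theta_\omega=\tanh\frac{\nu-\omega}2$.

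**Lemma 9.** *For all $\xi$ and $\omega$,*
$$\max\big\{\|\Theta\xi\|^2,\ |\langle\xi,\Theta\xi\rangle|\big\}\le\frac8g\Big(\|\Theta_\omega\xi\|^2+\mathcal E(\xi)\Big).$$

*Proof.* Assume $\|\xi\|=1$, and put $\zeta_1=|\xi|$ and $\zeta_2=|\xi^*|$. If $\xi=\sum_ir_iu_iv_i^*$ is a singular value decomposition, then
$$\langle\xi,K\xi K^*\rangle=\sum_{i,j}r_ir_j\,(u_i^*Ku_j)\,\overline{(v_i^*Kv_j)} .$$
So every completely positive map $\Psi$ satisfies
$$2\,|\langle\xi,\Psi\xi\rangle|\le\langle\zeta_1,\Psi\zeta_1\rangle+\langle\zeta_2,\Psi\zeta_2\rangle.\tag{5.4}$$
For $\Psi=\mathcal V^*\mathcal V$ this gives $\mathcal E(\zeta_1)+\mathcal E(\zeta_2)\le2\mathcal E(\xi)$.

The function $1-\tanh^2(x/2)$ is the characteristic function of a probability measure $p$. Each $\mathcal D^{it}$ is a unitary conjugation, so (5.4) also gives
$$\|\Theta_\omega\xi\|^2=1-\int e^{-it\omega}\langle\xi,\mathcal D^{it}\xi\rangle\,p(dt)\ \ge\ \tfrac12\big(\|\Theta\zeta_1\|^2+\|\Theta\zeta_2\|^2\big).$$
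By (5.3), the sum $v=\operatorname{Var}(\zeta_1)+\operatorname{Var}(\zeta_2)$ is at most $\frac4g\big(\|\Theta_\omega\xi\|^2+\mathcal E(\xi)\big)$.

It remains to bound both quantities in the lemma by $2v$. Since $\langle\Omega,\zeta_i\rangle\in[0,1]$, we have $\|\zeta_i-\Omega\|^2\le2\operatorname{Var}(\zeta_i)$. Write $\xi=U\zeta_1=\zeta_2U$ with $U$ unitary, and put $\eta=\frac12(\Omega U+U\Omega)$ and $e=\xi-\eta$. By (5.1) and the parallelogram law,
$$\|e\|^2+\|\Theta\eta\|^2=\tfrac12\big(\|\xi-U\Omega\|^2+\|\xi-\Omega U\|^2\big)\le v .$$
Hence $\|\Theta\xi\|^2\le2v$. Moreover $\langle\eta,\Theta\eta\rangle=\frac14(\|\Omega U\|^2-\|U\Omega\|^2)=0$, so
$$|\langle\xi,\Theta\xi\rangle|\le2\|e\|\,\|\Theta\eta\|+\|e\|^2\le2v .$$
∎

### 5.2 Excluding Approximate Eigenvectors

**Lemma 10.** *Let $\Lambda=\frac8ge^{5\pi/\sqrt g}$ and $c_1=403$. For all $\xi\perp\Omega$ and $x\in[-1,1]$,*
$$g\,(|x|+g)\,\|\xi\|^2\le c_1\Big(\|(\Theta-x)\xi\|^2+\Lambda\,\mathcal E(\xi)\Big).$$

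*Proof.* We first use the Fourier argument by which resolvent estimates imply observability in control theory [BZ04]. Let $\chi(t)=(1-|t|/T)_+$ and
$$\xi_\omega=\int\chi(t)\,e^{it(\nu-\omega)}\xi\,dt,\qquad\text{so that}\qquad(\nu-\omega)\xi_\omega=i\int\chi'(t)\,e^{it(\nu-\omega)}\xi\,dt .$$
Apply Lemma 9 to $\xi_\omega$, use $\|\Theta_\omega\xi_\omega\|\le\frac12\|(\nu-\omega)\xi_\omega\|$, and integrate over $\omega$. Plancherel's theorem gives
$$\|\Theta\xi\|^2\int\chi^2\le\frac2g\,\|\xi\|^2\int\chi'^2+\frac8g\int\chi(t)^2\,\mathcal E(\mathcal D^{it}\xi)\,dt .$$
Here $\int\chi'^2/\int\chi^2=3/T^2$. With $T=5/\sqrt g$ and (5.2) we get
$$\|\Theta\xi\|^2\le\tfrac14\|\xi\|^2+\Lambda\,\mathcal E(\xi).\tag{5.5}$$

Put $r^2=\|(\Theta-x)\xi\|^2+\Lambda\mathcal E(\xi)$. If $|x|\ge\frac34$, then (5.5) gives
$$\tfrac34\|\xi\|\le\|(\Theta-x)\xi\|+\tfrac12\|\xi\|+\sqrt{\Lambda\mathcal E(\xi)} .$$
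So $\|\xi\|^2\le32r^2$, which suffices.

If $|x|<\frac34$, write $x=\tanh(\omega/2)$. Then $\Theta_\omega=(\Theta-x)/(1-x\Theta)$, so $\|\Theta_\omega\xi\|\le4\|(\Theta-x)\xi\|$. By Lemma 9, both $g\|\Theta\xi\|^2$ and $g|\langle\xi,\Theta\xi\rangle|$ are at most $128r^2$. Now (5.3) gives $g^2\|\xi\|^2\le258r^2$, and then
$$g|x|\,\|\xi\|^2\le g\,|\langle\xi,\Theta\xi\rangle|+g\|\xi\|\,r\le145r^2 .$$
∎

### 5.3 Proof of Theorem 6

Let $q_0\perp\Omega$ have norm one and $\mathcal E(q_0)=\gamma$. Orthonormalize $q_0,\Theta q_0,\Theta^2q_0,\dots$ to get a basis $q_0,\dots,q_N$ of a $\Theta$-invariant subspace orthogonal to $\Omega$. In this basis $\Theta$ is a tridiagonal matrix $J$:
$$\Theta q_k=b_kq_{k-1}+a_kq_k+b_{k+1}q_{k+1}.$$
Here $|a_k|\le1$, $0<b_k\le1$ for $1\le k\le N$, and $b_0=b_{N+1}=0$. Since $\Theta$ contracts $\sqrt{\mathcal E}$, induction on this recurrence gives
$$\mathcal E(q_k)\le\gamma\,\Pi_k,\qquad\text{where }\ \Pi_k=\prod_{i=1}^k\frac9{b_i^2}.\tag{5.6}$$

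Let $u_j$ be orthonormal eigenvectors of $J$ with eigenvalues $x_j$, and let $\chi=\operatorname{diag}(\chi_0,\dots,\chi_N)$ be real. Apply Lemma 10 to $\chi u_j$ with $x=x_j$, and sum over $j$. Because $(J-x_j)\chi u_j=[J,\chi]u_j$, the result is
$$g\sum_k\chi_k^2\big(|J|_{kk}+g\big)\le2c_1\sum_{k=1}^Nb_k^2(\chi_k-\chi_{k-1})^2+c_1\Lambda\sum_k\chi_k^2\,\mathcal E(q_k).\tag{5.7}$$

We may assume $4c_1\Lambda\gamma\le g^2$, since otherwise the theorem holds. Let $n\le N$ be the largest index with
$$4c_1\Lambda\gamma\,\Pi_n\le g^2.\tag{5.8}$$
Take $\chi$ with values in $[0,1]$, equal to one on $\{0,\dots,m\}$ and to zero beyond $n$. As $\sum_{k\le n}\Pi_k\le2\Pi_n$, the last term of (5.7) is at most $g^2/2$ by (5.6). Also $|J|_{k-1,k-1}+|J|_{kk}\ge2b_k$, by Cauchy–Schwarz in the eigenbasis of $J$. Therefore
$$g\sum_{k=1}^mb_k+\frac{g^2}2\ \le\ 2c_1\sum_{k=1}^Nb_k^2(\chi_k-\chi_{k-1})^2.\tag{5.9}$$

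We use three choices of $\chi$.

1. If $n=N$, then $\chi\equiv1$ violates (5.9). So $n<N$.
2. The indicator of $\{0,\dots,k-1\}$ gives $b_k\ge g/(2\sqrt{c_1})$ for $1\le k\le n+1$.
3. Suppose that indices $k_1<\dots<k_{2p}\le n+1$ all have $\beta/2<b_k\le\beta$. Take $m=k_p$, and let $\chi$ drop by $1/p$ at each of $k_{p+1},\dots,k_{2p}$. Then (5.9) gives $gp\beta/2\le2c_1\beta^2/p$. So at most $1+4\sqrt{c_1\beta/g}$ of the numbers $b_1,\dots,b_{n+1}$ lie in $(\beta/2,\beta]$.

Now group $b_1,\dots,b_{n+1}$ by the scales $\beta=2^{-j}$. By item 2, only scales with $0\le j\le\log_2(2\sqrt{c_1}/g)$ occur. By item 3,
$$\log\Pi_{n+1}\le\sum_j\Big(1+4\sqrt{c_1/g}\ 2^{-j/2}\Big)\log(36\cdot4^j)=O\big(\log^2(2/g)\big)+O\big(g^{-1/2}\big)=O\big(g^{-1/2}\big).$$
Since (5.8) fails at $n+1$,
$$\gamma>\frac{g^2}{4c_1\Lambda\,\Pi_{n+1}}\ge4e^{-c/\sqrt g}$$
for an absolute constant $c$. ∎

## 6 The Exponential Is Necessary

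When $\sigma_B$ is uniform we have $\gamma=g$, and the upper bound of Theorem 4 has the right order for small $g$. We now show that the lower bound is attained as well, by real and well-conditioned joints.

**Theorem 11.** *For every even $n$ there are strictly positive joints $\sigma,\rho$ on $\mathbb R^2\otimes\mathbb R^n$ with*
$$g(\sigma)\ge\frac1{(20n)^2},\qquad\|\rho_B-\sigma_B\|_1\ge\frac15,\qquad\|\log\rho_{A|B}-\log\sigma_{A|B}\|_\infty\le256\,e^{-n/256}.$$
*Consequently, as $g\to0$, the least value of $\kappa$ among joints of irreducibility at least $g$ is $\exp(-\Theta(1/\sqrt g))$. The best constant in (1.3) for these joints is $\exp(\Theta(1/\sqrt g))$.*

*Proof.* Let $L=\sum_{k<n}\sqrt{k/n}\ e_ke_{k+1}^*$. Put $H=L+L^*$, $G=L^*-L$ and $F=e_ne_n^*$. Then
$$\|H\|_\infty,\ \|G\|_\infty\le2,\qquad[H,G]=2\,(I/n-F).$$
Let $V$ project onto the first $n/2$ coordinates. For $\theta\in\{0,1\}$ define
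$$M_\pm=4I+H+\theta V\pm F,\qquad\bar M=\tfrac12(M_+^2+M_-^2)=(4I+H+\theta V)^2+F .$$
The matrices $M_\pm$ are positive definite, and the spectra of $M_\pm^2$ and $\bar M$ lie in $[1,64]$. Consider the block diagonal joint $(M_+^2\oplus M_-^2)/Z$, where $Z$ normalizes the trace. We call it $\sigma$ for $\theta=0$ and $\rho$ for $\theta=1$.

*Irreducibility.* We use a positive commutator estimate. Adding a scalar to a hermitian $Y$ does not change (1.2), so assume $e_n^*Ye_n=0$. Then $\|[F,Y]\|^2=2\operatorname{tr}(FY^2)$, and
$$\tfrac2n\|Y\|^2-\|[F,Y]\|^2=\operatorname{tr}\big(G\,[Y^2,H]\big)\le4\|Y\|\,\|[H,Y]\|\le\tfrac1n\|Y\|^2+4n\|[H,Y]\|^2 .$$
It follows that
$$\tfrac12\|[\sigma^{1/2},Y]\|^2=\frac{\|[H,Y]\|^2+\|[F,Y]\|^2}Z\ge\frac{\|Y\|^2}{4n^2Z}.$$
For $\theta=0$ we have $\|M_\pm\|_\infty\le7$, so the variance of $Y$ is at most $98\|Y\|^2/Z$. Hence $g(\sigma)\ge1/(392n^2)$. This step does not need $n$ to be even.

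*The marginals differ.* The diagonal entries of $\bar M$ are $(4+\theta V_{kk})^2+(2k-1)/n$. So $\operatorname{tr}(\sigma_BV)=33/68$ and $\operatorname{tr}(\rho_BV)=51/86$. These differ by more than $1/10$.

*The conditionals are close.* The logarithm of the conditional has blocks $\log M_\pm^2-\log\bar M-(\log2)I$. Let $p$ be the Taylor polynomial of $\log$ at $64$ of degree $\lfloor n/4\rfloor$. Its error on $[1,64]$ is at most $64e^{-n/256}$.

Expand $p(M_\pm^2)-p(\bar M)$ into words of length at most $n/2$ in $H$, $F$ and $\theta V$. The words without $F$ cancel. The words containing both $F$ and $V$ vanish, because $H$ is tridiagonal and so $FH^jV=VH^jF=0$ for $j<n/2$. Thus $p(M_\pm^2)-p(\bar M)$ does not depend on $\theta$. The four approximation errors add up to the stated bound.

Finally, (2.2) and RE4 give $\kappa(\sigma)\le25600\,e^{-n/256}$. Take $n$ of order $1/\sqrt g$ and compare with Theorem 4 and ST1. ∎

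## 7 Convergence of the EM-like Algorithm

Write the iteration (1.1) as
$$Z_t=\operatorname{tr}(C\odot W_t),\qquad\rho_{t+1}=(C\odot W_t)/Z_t,\qquad W_{t+1}=\operatorname{tr}_A\rho_{t+1}.$$

**Theorem 12.** *Let $C$ be a positive multiple of a conditional, for instance any irreducible $C\succeq0$. From every density matrix $W_0\succ0$, the iterates $\rho_t$ converge to a joint $\sigma$ with conditional $C/\lambda(C)$, and $W_t\to\sigma_B$. If $g=g(\sigma)>0$, the convergence is geometric, and for $W_0=I/n_B$ and all $t\ge1$,*
$$\|\rho_t-\sigma\|_1^2\le4e^{c/\sqrt g}\ \frac{\log n_B}t .$$

*Proof.* Scale $C$ so that $\lambda(C)=1$, and let $\sigma$ be any joint with conditional $C$. Each $\rho_t$ has the same range as $\sigma$, so $W_t\succ0$. By (3.3), $\phi_t:=-f(\rho_t)=\Delta_{A|B}(\rho_t,\sigma)$.

Apply (3.1) with $W=W_t$. The choices $\tau=\rho_{t+1}$ and, for $t\ge1$, $\tau=\rho_t$ give
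$$\phi_{t+1}\le-\log Z_t\le\phi_t .$$
The choice $\tau=\sigma$ gives $\Delta(\sigma,\rho_{t+1})-\log Z_t=\Delta(\sigma_B,W_t)$. With RE2 we obtain
$$\Delta(\sigma_B,W_{t+1})+\phi_{t+1}\le\Delta(\sigma_B,W_t).\tag{7.1}$$
Summing, and using that $\phi_t$ is nonincreasing, yields $t\phi_t\le\Delta(\sigma_B,W_0)$.

By (7.1) the $W_t$ stay in a compact set of invertible matrices. So any limit point of the $\rho_t$ is a joint that maximizes $f$, and by Lemma 1 it has conditional $C$. Take this limit point as $\sigma$. Then $\Delta(\sigma_B,W_t)$ is nonincreasing and tends to zero along a subsequence. Hence $W_t\to\sigma_B$ and $\rho_t\to\sigma$.

By Theorem 4 and RE4, $\phi_t\ge\frac14e^{-c/\sqrt g}\|\rho_t-\sigma\|_1^2$. The displayed bound follows because $\Delta(\sigma_B,I/n_B)\le\log n_B$. On the compact set above, $\Delta(\sigma_B,W)=O(\|W-\sigma_B\|_1^2)$. So $\phi_{t+1}$ is at least a fixed multiple of $\Delta(\sigma_B,W_{t+1})$, and (7.1) gives geometric decay. ∎

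The exponential factor is real here too. Take the pair of Theorem 11, and run the iteration with $C=\sigma_{A|B}$ from $W_0=\rho_B$. Identity (3.1) with $\tau=\rho$ gives $\Delta(\rho_B,W_t)\le256\,t\,e^{-n/256}$. So exponentially many steps are needed to approach $\sigma_B$.

## 8 Conclusions

In the conventional calculus the conditional and the marginal are chosen separately. For density matrices this freedom survives only along the matrices on $\mathbb B$ that commute with the conditional. When only scalars do, the conditional carries all the information in the joint, and the iteration of Warmuth and Kuzmin extracts it. In particular, the marginalization rules for $D(\mathbb A|\mathbb B)$ in [WK10], which take $D(\mathbb B)$ as an extra input, then need no such input. The worst-case cost of the extraction is $\exp(\Theta(1/\sqrt g))$, with no dependence on the dimensions.

Two questions remain open. We have not shown that the power of the logarithm in ST2, where the almost commuting matrix must be a projection, is optimal. We also do not know whether Theorem 4 has a dimension-free analogue for reducible joints, with distance measured to the whole family described in PF3.

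## References

[BZ04] N. Burq and M. Zworski. Geometric control in the presence of a black box. *J. Amer. Math. Soc.* 17, 2004.

[CA99] N. J. Cerf and C. Adami. Quantum extension of conditional probability. *Phys. Rev. A* 60, 1999.

[CS78] A. Connes and E. Størmer. Homogeneity of the state space of factors of type III₁. *J. Funct. Anal.* 28, 1978.

[CT84] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Suppl. 1, 1984.

[CV20] E. A. Carlen and A. Vershynina. Recovery map stability for the data processing inequality. *J. Phys. A* 53, 2020.

[FR15] O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Comm. Math. Phys.* 340, 2015.

[GR22] L. Gao and C. Rouzé. Complete entropic inequalities for quantum Markov chains. *Arch. Ration. Mech. Anal.* 245, 2022.

[GW26] L. Gao and L. Wang. Complete entropy contraction from conditional hyperboundedness. arXiv:2610.35863, 2026.

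[Has07] M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 2007.

[HJPW04] P. Hayden, R. Jozsa, D. Petz and A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Comm. Math. Phys.* 246, 2004.

[HSF23] K. He, J. Saunderson and H. Fawzi. A Bregman proximal perspective on classical and quantum Blahut–Arimoto algorithms. arXiv:2306.04492, 2023.

[JRSWW18] M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* 19, 2018.

[KI02] M. Koashi and N. Imoto. Operations that do not disturb partially known quantum states. *Phys. Rev. A* 66, 2002.

[Pet86] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Comm. Math. Phys.* 105, 1986.

[Rus02] M. B. Ruskai. Inequalities for quantum entropy: a review with conditions for equality. *J. Math. Phys.* 43, 2002.

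[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

[VSKB25] A. Vishnu, A. Shastry, D. Kashyap and C. Bhattacharyya. Density operator expectation maximization. arXiv:2507.22786, 2025.

[WK10] M. K. Warmuth and D. Kuzmin. Bayesian generalized probability calculus for density matrices. *Machine Learning* 78, 2010. arXiv:0901.1273.

[WW26] J. Wan and J. Wu. Quantum Cheeger inequalities for KMS-symmetric quantum Markov semigroups. arXiv:2609.21368, 2026.

[WY63] E. P. Wigner and M. M. Yanase. Information contents of distributions. *Proc. Nat. Acad. Sci. USA* 49, 1963.

[Yan26] T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.
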